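# How Far Can the Pilot Go? The Exploration Range of the Predictive Safety–Stability Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive safety–stability filter (PS²F) of Yan et al. lets an external pilot leave the plan of an MPC copilot, provided that the plan can be rejoined within $M$ steps at a limited extra cost. A large cost allowance $a$ is intended to permit safe exploration. This paper asks how far the pilot can then go. With bounded inputs and quadratic costs, the rejoining condition alone restrains the state of any globally Lipschitz plant. We determine the restraint exactly, as $M\to\infty$, for controllable single-input linear plants with two integrators and otherwise stable modes, assuming a long copilot horizon and inactive state constraints. In normalised units, the farthest position that the pilot can hold is $(c_r+o(1))M^2$, for every fixed $a>1$ and all fixed positive definite weights. Here $r$ is the number of poles in $(0,1)$, and $c_r$ is an algebraic number determined by the $(r+2)$-th switch of Fuller's chattering control, with $c_0\approx0.1879$ and $c_1\approx0.1461$. Up to a vanishing relative margin, every trajectory ends in an explicit region bounded by four parabolic arcs. This region is also the limit of the rescaled set reachable from the origin when $a\to\infty$ with $M$.

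**Keywords:** Predictive safety–stability filter; Model predictive control; Safe exploration; Input saturation; Fuller's problem

## 1 Introduction

Learning agents and human operators are often placed behind a filter that corrects their commands when constraints are at risk. Such a filter is useful only if it leaves them room to act. An agent cannot learn about states that it may never visit, and an operator cannot complete a task whose target is out of reach.

The predictive safety filter [2] accepts a command whenever a feasible backup trajectory to a terminal set exists. Adding a bound on the cost of that trajectory gives performance and stability guarantees [3–5]. The resulting freedom has recently received attention. Saccani et al. [6] prove that scheduling the required Lyapunov decrease enlarges the set of achievable trajectories, and Kim et al. [7] compare backup-based filters through the states at which they leave a command unchanged.

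The PS²F of Yan et al. [1] has a different structure. A nominal MPC, the *copilot*, computes an optimal plan over $N$ steps. The command of the *pilot* is accepted if that plan can be rejoined exactly after $M\le N$ steps, at an extra cost of at most $a$ times the current stage cost. It is proved in [1] that the filter is feasible wherever the copilot is, that every $a$ gives safety, and that $a<1$ gives stability. Large values of $a$ define an exploration mode. However, the set of states that this mode opens to the pilot does not appear to have been studied.

This set is limited by more than safety. To remain at rest for one step, the pilot must be able to make up the delay, and a saturated copilot may leave no input with which to do so. Our contributions are as follows.

- For globally Lipschitz plants with bounded inputs and quadratic costs, the mean square of the state has a bound independent of $a$, $N$ and the state constraints (Proposition 2).
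- For single-input linear plants with two integrators and otherwise stable modes, a long copilot horizon and inactive state constraints, the pilot's authority obeys an all-or-nothing law as $M\to\infty$ (Theorem 1).
- In the same setting, we find the farthest rest point for every $a>1$ (Theorem 2), and the asymptotically exact region of exploration for large $a$ (Theorem 3).

The proofs use three classical ingredients: Fuller's problem [8, 9], the counting of switches behind Feldbaum's theorem on time-optimal control [10], and Pólya's theorem on positive polynomials [11]. The new steps are the construction of rejoining plans that are exact in all modes and asymptotically optimal in cost, and the resulting closed-loop analysis.

Section 2 recalls the filter and Fuller's problem. Section 3 states the results, Section 4 applies them to a positioning task, and Section 5 concludes. Proofs are collected in Appendices A and B.

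*Notation:* We write $|x|_Q^2=x^\top Qx$ and $t_+=\max\{t,0\}$. Sign changes of a sequence are counted after deleting its zeros. The constant $C$ may change from line to line and, except in Proposition 2, does not depend on $M$.

## 2 Preliminaries

### 2.1 System Description and the Filter

Consider a plant $x^+=f(x,u)$ with $f(0,0)=0$, constraints $x\in\mathbb X\subseteq\mathbb R^n$ and $u\in\mathbb U$, where $\mathbb U$ is compact, and the stage cost

$$\ell(x,u)=|x|_Q^2+|u|_R^2,\qquad Q\succ0,\quad R\succ0 .$$

The copilot is the nominal MPC of [1], with terminal ingredients satisfying [1, Assumption 3]. Its value is $V_N^*(x)$, and its optimal states and inputs from $z_0=x$ are $z_i$ and $v_i$.

A *rejoining plan* is a sequence $u_0,\dots,u_{M-1}$ that respects the constraints and steers $x_0=x$ to $x_M=z_M$. Its *excess* is $\sum_{i<M}[\ell(x_i,u_i)-\ell(z_i,v_i)]$. Let $D_M(x,u)$ be the least excess of a rejoining plan with $u_0=u$, or $\infty$ if there is none. The filter projects the command onto the S²-set

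$$\mathbb S_M^a(x)=\{u:\ D_M(x,u)\le a\,\ell(x,u)\}.$$

We also allow $a=\infty$, with $\mathbb S_M^\infty(x)=\{u: D_M(x,u)<\infty\}$. The pilot can apply any element of the S²-set by commanding it.

These sets contain $v_0$ and grow with $a$ and $M$ [1, Propositions 2, 4 and 6]. The shifted candidate in the proof of [1, Theorem 1] gives

$$V_N^*(f(x,u))\le V_N^*(x)-\ell(x,u)+D_M(x,u).\tag{1}$$

### 2.2 Plants with Two Integrators

The exact results use two assumptions.

**Assumption 1.** The plant is $x^+=Ax+bu$ with $\mathbb U=[-1,1]$ and $(A,b)$ controllable. The eigenvalue $1$ has algebraic multiplicity two, and all other eigenvalues lie in the open unit disc. Exactly $r\ge0$ eigenvalues, counted with multiplicity, lie in the real interval $(0,1)$.

**Assumption 2.** The copilot has horizon $N=\infty$, and $\mathbb X=\mathbb R^n$.

After a change of coordinates, $x=(p,s,\xi)$ and

$$p^+=p+s+\tfrac12u,\qquad s^+=s+u,\qquad \xi^+=A_s\xi+b_su,\tag{2}$$

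with $A_s$ Schur stable. The rest points are $\bar x(p)=(p,0,0)$, with input $u=0$. Scaling $\ell$ does not change the filter, so we take $Q_{11}=1$. Fix a symmetric compact set $\Xi$ that contains the unit ball and is invariant and absorbing for $\xi$ under all admissible inputs. A large ball in a norm contracted by $A_s$ will do.

Write $V=V_\infty^*$. Two constant input pieces bring $(p,s)$ to zero in $O(\rho)$ steps when $|p|\le\rho^2$, $|s|\le\rho$ and $\rho\ge1$. Hence $V$ is finite, and

$$V(x)\le C\rho^5\quad\text{for such }(p,s)\text{ and }\xi\in\Xi.\tag{3}$$

The function $V$ is convex and equals $|x|_P^2$ near the origin, where $P$ is the Riccati matrix and $K$ will denote the LQR gain. Consequently, on each bounded set,

$$V(x)\le C|x|^2,\qquad |z_i|+|v_i|\le C\varrho^i|x|\quad\text{for some }\varrho<1,\tag{4}$$

and the plan follows $v_i=-Kz_i$ after a bounded number of steps [12].

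**Remark 1.** Assumption 2 is the limit most favourable to safety of the design in [1]. Take the terminal cost $|x|_P^2$ and an admissible LQR-invariant terminal ellipsoid. For given $M$ and any bounded set of states, the S²-sets of [1] coincide with ours once $N$ and $\mathbb X$ are large enough [12].

Define the costates and the switching sequence by

$$\lambda_i=\sum_{j\ge0}(A^\top)^jQz_{i+j}=Qz_i+A^\top\lambda_{i+1},\qquad g_i=Rv_i+b^\top\lambda_{i+1}.\tag{5}$$

For large $i$ we have $\lambda_i=Pz_i$. Thus $2g_i$ is the derivative with respect to $v_i$ of a long finite-horizon cost with terminal weight $P$, and optimality gives

$$v_i=-\operatorname{sign}g_i\quad\text{whenever }g_i\ne0.\tag{6}$$

By summation by parts, the excess of a rejoining plan $u_i=v_i+\delta_i$ equals

$$2\sum_{i<M}g_i\delta_i+\sum_{i<M}\ell(x_i-z_i,\delta_i),\tag{7}$$

and each $g_i\delta_i$ is nonnegative by (6).

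### 2.3 Fuller's Problem

Fuller's problem is to minimise $\int_0^\infty Y^2\,dt$ subject to $|\ddot Y|\le1$ and $(Y,\dot Y)(0)=y\in\mathbb R^2$. Define $\mu\in(0,1)$ and $\gamma$ by

$$\mu+\frac1\mu=\frac{3+\sqrt{33}}2,\qquad \gamma=\frac{1-\mu^2}{2(1+\mu^2)},$$

so that $\mu\approx0.24212$ and $\gamma\approx0.44462$.

**Proposition 1** ([8]; [9, Chapter 2]). *For $y\ne0$ the optimal trajectory is unique and reaches the origin in finite time. Its control is $-1$ where $y_1>-\gamma y_2|y_2|$ and $+1$ where $y_1<-\gamma y_2|y_2|$. Before the arrival time, the function*

$$\psi_y(t)=\int_t^\infty(\tau-t)Y(\tau)\,d\tau$$

*vanishes exactly when the state is on the switching curve $y_1=-\gamma y_2|y_2|$, and elsewhere $\ddot Y=-\operatorname{sign}\psi_y$.*

Since $\ddot\psi_y=Y$, the quantity $Y^2-2\dot\psi_y\dot Y-2|\psi_y|$ is constant, and it vanishes at arrival. It follows that the zeros of $\psi_y$ before arrival are simple, and that

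$$2|\psi_y(0)|=y_1^2\quad\text{if }y_2=0.\tag{8}$$

Let $t_1(y)<t_2(y)<\cdots$ be the positive switching times. If the first arc has control $-1$, it ends with speed $\sigma=\sqrt{(1+\mu^2)(y_1+y_2^2/2)}$ at time $y_2+\sigma$. The following arcs last $(1+\mu)\sigma$, $(1+\mu)\mu\sigma$, and so on. Therefore

$$t_{r+2}(y)=y_2+\sqrt{\frac{y_1+y_2^2/2}{c_r}},\tag{9}$$

where

$$c_r=\frac1{(1+\mu^2)\theta_r^2},\qquad \theta_r=\frac{2-\mu^{r+1}(1+\mu)}{1-\mu}.\tag{10}$$

The other case follows from the symmetry $y\mapsto-y$.

## 3 Main Results

### 3.1 Properties of the Terminal Equality

We begin with two results that do not need Assumptions 1 and 2. The propositions of this subsection are proved in Appendix A.

**Proposition 2.** *Suppose that $f$ is globally Lipschitz. There is a constant $C$, depending only on the Lipschitz constant, $\mathbb U$, $Q$, $R$ and $M$, such that every closed-loop trajectory from a feasible state satisfies*

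$$\limsup_{T\to\infty}\frac1T\sum_{k<T}|x(k)|_Q^2\le C$$

*for all commands and all $a\in[0,\infty]$.*

Thus removing the cost constraint does not turn the PS²F into a pure safety filter. The next result identifies a mechanism that removes the pilot's authority altogether.

**Proposition 3.** *Let the plant be linear, single-input and controllable, with $\mathbb U=[-1,1]$ and $n_+$ positive real eigenvalues, counted with multiplicity. Let $\nu(x)$ be the largest number of sign changes of a sequence $\delta_0,\dots,\delta_{M-1}$ with all $|v_i+\delta_i|\le1$.*

*(a) If $\nu(x)<n_+$, then $\mathbb S_M^a(x)=\{v_0\}$ for every $a\in[0,\infty]$.*

*(b) Suppose that $n_+=n$, $x\ne0$, $a>0$, and $z_1,\dots,z_{M-1}$ are interior to $\mathbb X$. If $\nu(x)\ge n$, then $\mathbb S_M^a(x)$ contains an interval of positive length.*

For a fully saturated plan, $\nu(x)$ is the number of its switches. To locate these switches, we write $x_M\rightsquigarrow y$ when $M\to\infty$ along a sequence and the states $x_M=(p,s,\xi)$ satisfy $(p/M^2,s/M)\to y$ and $\xi\in\Xi$. From now on, $x_M$ denotes such an initial state.

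**Proposition 4.** *Suppose that Assumptions 1 and 2 hold and $x_M\rightsquigarrow y\ne0$. Then, uniformly for $0\le i\le M$,*

$$M^{-4}g_i-\psi_y(i/M)\to0,\qquad M^{-3}(g_{i+1}-g_i)-\dot\psi_y(i/M)\to0 .$$

At bounded states, by contrast, the terminal equality becomes harmless.

**Proposition 5.** *Suppose that Assumptions 1 and 2 hold. For each bounded set of states there are $C$ and $\varrho<1$ such that, for all large $M$, all $x$ in the set and all $|u|\le1$,*

$$D_M(x,u)\le\ell(x,u)+V(Ax+bu)-V(x)+C\varrho^M(|x|^2+u^2).$$

### 3.2 Theoretical Analysis

In this subsection the plant and the weights are fixed while $M$ grows. The proofs are in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $x_M\rightsquigarrow y\ne0$.*

*(a) If $y$ is off the switching curve and $t_{r+2}(y)>1$, then for all large $M$ and all $a\in[0,\infty]$,*

$$\mathbb S_M^a(x_M)=\{-\operatorname{sign}\psi_y(0)\}.$$

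*(b) If $t_{r+2}(y)<1$, then, uniformly in $u\in[-1,1]$,*

$$M^{-4}D_M(x_M,u)\to2\big(\psi_y(0)u+|\psi_y(0)|\big).$$

*In particular, $\mathbb S_M^\infty(x_M)=[-1,1]$ for all large $M$.*

**Remark 2.** The S²-set grows with the horizon, but Theorem 1 shows that at large states it grows in a single jump. Before the $(r+2)$-th switch, no allowance buys the pilot any authority. After it, every input can be rejoined, at a price that a longer horizon does not lower to leading order.

We next ask where the pilot can stay. Define

$$\bar a=\max_{(x,u)\ne0}\frac{(R+b^\top Pb)(u+Kx)^2}{\ell(x,u)}>1 .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $a\in(1,\infty]$ and $\varepsilon\in(0,1)$. The following hold for all large $M$.*

*(a) If $|p|\ge(1+\varepsilon)c_rM^2$, then $\mathbb S_M^\infty(\bar x(p))=\{-\operatorname{sign}p\}$, so $\bar x(p)$ cannot be held.*

*(b) Every rest point with $|p|\le(1-\varepsilon)c_rM^2$ can be held. The pilot can steer between any two of them whose positions are nonzero and have the same sign.*

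*(c) If $a>\bar a$, the pilot can steer between any two of them, including the origin.*

Finally, we ask where the pilot can go at all. Let

$$G_+(y)=(y_2)_++\sqrt{\frac{(y_1+y_2^2/2)_+}{c_r}},\qquad G_-(y)=G_+(-y),\qquad G=\max\{G_+,G_-\}.$$

We write $G(x)=G(p,s)$ and note that $G(M^2y_1,My_2)=MG(y)$. The compact region $\mathcal L_r=\{G\le1\}$ is bounded by arcs of the parabolas

$$y_1=c_r(1-y_2)^2-\tfrac12y_2^2\quad(y_2\ge0),\qquad y_1=c_r-\tfrac12y_2^2\quad(y_2\le0),$$

and by their reflections through the origin.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $\beta>1$ and let $M$ be large enough. For all initial states, all commands, and all schedules $a(k)\in[0,\infty]$ and $M(k)\le M$, the state enters $\{G(x)\le\beta M,\ \xi\in\Xi\}$ in finite time and never leaves it.*

*(b) Let $a_M\to\infty$, with $a_M=\infty$ allowed. Let $\mathcal E_M$ be the set of pairs $(p/M^2,s/M)$ that the pilot can reach from the origin with horizon $M$ and allowance $a_M$. Then $\mathcal E_M\to\mathcal L_r$ in the Hausdorff distance.*

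**Remark 3.** Since $|y_1|\le c_r$ on $\mathcal L_r$, the pilot cannot pass the limit of Theorem 2 even transiently, to leading order. For every fixed $a>\bar a$, the farthest position reachable from the origin is therefore $(c_r+o(1))M^2$. The reachable speeds for fixed finite $a$ are bounded by Theorem 3(a), but we do not determine them.

**Remark 4.** The weights do not enter the limit, but they affect how large $M$ must be. Fix $M>n$, $a=\infty$ and a bounded range of positions, and let $R\to\infty$. A return from $\bar x(p)$ in $2T$ steps needs input energy $2p^2/T^3$, so $\sum_i v_i^2\le V/R\to0$ uniformly on the range. Let $\delta$ be $-v_0$ times the coefficient sequence of the characteristic polynomial of $A$, padded with zeros. For large $R$, the sequence $v+\delta$ is a rejoining plan with first input zero. A sufficiently gentle copilot thus lets the pilot hold every position in the range.

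## 4 Case Studies

The numbers in this section are evaluations of (10), to leading order in $M$. They are not simulation results.

### 4.1 Case Study 1: Go–Stay–Return on One Axis

Consider a mass with maximum acceleration $\alpha$, sampled with period $h$. The pilot must travel to a target at distance $d$ and stay there. By Theorem 2, this requires

$$d\le c_r\,\alpha\,(Mh)^2 .$$

The minimum time for the return trip is $2\sqrt{d/\alpha}$. Table 1 compares it with the filter horizon that the task requires.

| $r$ | $\theta_r$ | $c_r$ | Required $Mh$ / minimum return time |
|---|---|---|---|
| 0 | 2.2421 | 0.1879 | 1.153 |
| 1 | 2.5429 | 0.1461 | 1.308 |
| 2 | 2.6157 | 0.1381 | 1.346 |
| $\to\infty$ | 2.6389 | 0.1356 | 1.358 |

*Table 1: Exploration constants.*

For distant targets, the filter horizon must therefore exceed the duration of the fastest trip home, however long the copilot's horizon is. By comparison, the safety filter [2] with horizon $N$ can hold any rest point from which its terminal set is reachable in $N-1$ steps.

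### 4.2 Case Study 2: Modelling the Actuator

Now add a first-order actuator lag with unit static gain to the model. Then $r$ changes from $0$ to $1$, and the limiting range falls by $22\%$, however fast the lag is. Adding a stable complex pair, a negative stable pole or a pure delay, with unit static gain, leaves the limiting range unchanged.

This loss depends on the terminal equality being exact. If $t_2(y)<1$, the construction (12) below, without its last two terms, rejoins $p$ and $s$ exactly and misses $\xi$ by an amount exponentially small in $M$. A solver tolerance can therefore hide the dependence on $r$, although (1) then no longer applies as stated.

## 5 Conclusions

With bounded inputs, the terminal equality of the PS²F limits exploration even when the cost allowance is infinite. For single-input plants with two integrators and otherwise stable modes, a long copilot horizon and inactive state constraints, we have found this limit exactly as $M\to\infty$. It is set by Fuller's switching times and the number of poles in $(0,1)$. Exact results for longer integrator chains, coupled inputs and active state constraints remain open.

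## Appendix A: Proof of Propositions

**Proof of Proposition 2.** The copilot's plan and any rejoining plan start from $x$ and use inputs in $\mathbb U$. Hence $|x_i-z_i|\le C$ and $|z_i|\le C(1+|x|)$ for $i<M$. The excess of every rejoining plan is then at most $C(1+|x|)$. By (1),

$$V_N^*(x^+)\le V_N^*(x)+C-\tfrac12|x|_Q^2 .$$

Sum over time and use $V_N^*\ge0$. ∎

**Proof of Proposition 3.** By controllability, $v+\delta$ satisfies the terminal equality if and only if the characteristic polynomial $\chi$ of $A$ divides

$$\delta(z)=\sum_{i<M}\delta_iz^{M-1-i}.\tag{11}$$

By Descartes' rule of signs, a nonzero multiple of $\chi$ has at least $n_+$ sign changes. This proves (a).

For (b), choose $n+1$ steps at which alternating signs of $\delta_i$ are allowed. We may take the first to be step $0$. Indeed, if step $0$ allows the first chosen sign, we move the first step there. Otherwise it allows the opposite sign, and we prepend it and drop the last step.

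Divisibility by $\chi$ imposes $n$ linear conditions, so a nonzero multiple of $\chi$ is supported on these steps. By Descartes' rule, its $n+1$ coefficients are nonzero and alternate. All small multiples of it with the appropriate sign respect the constraints. Their excess tends to zero, whereas $a\ell(x,u)\ge a|x|_Q^2>0$. ∎

**Proof of Proposition 4.** Write $\psi=\psi_y$, and let $Y$ be Fuller's trajectory from $y$.

*Step 1: convergence of the plan.* Given any admissible inputs $u_i$, let $Y_M$ solve $\ddot Y_M(t)=u_{\lfloor Mt\rfloor}$ from $(p/M^2,s/M)$. By (2), $(Y_M,\dot Y_M)(i/M)=(p_i/M^2,s_i/M)$. Since $\xi_i$ is bounded and $Q_{11}=1$, for each fixed $T$,

$$M^{-5}\sum_{i<TM}\ell(x_i,u_i)=\int_0^TY_M^2\,dt+o(1).$$

Apply the averages of Fuller's control over the sampling intervals until its arrival time. This leads to $p=o(M^2)$ and $s=o(M)$, from which the remaining cost is $o(M^5)$ by (3). Hence $\limsup M^{-5}V(x_M)\le\int_0^\infty Y^2dt$.

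Now let $Y_M$ correspond to the optimal plan. These functions are precompact in $C^1$ on bounded intervals. Every limit is admissible for Fuller's problem and costs at most the optimum. By uniqueness, $Y_M\to Y$ locally in $C^1$.

*Step 2: convergence of the costate.* Fix $T>\max\{1,t_2\}$, and let $t=i/M\le T$. Superscripts denote components. Since $|z_j|\le C(M+j)^2$ for all $j$ and $A_s$ is stable, (5) gives $\lambda_i^\xi=O(M^2)$. It also gives

$$\lambda^p_{i+1}=\lambda_i^p-p_i+O(M),\qquad \lambda^s_{i+1}=\lambda_i^s-\lambda^p_{i+1}+O(M^2),$$

$$g_i=\lambda^s_{i+1}+\tfrac12\lambda^p_{i+1}+O(M^2).$$

Put $e_0=M^{-4}\lambda_0^s-\psi(0)$ and $e_1=-M^{-3}\lambda_0^p-\dot\psi(0)$. Summing the recursions and using Step 1 and $\ddot\psi=Y$, we obtain, uniformly in $t$,

$$M^{-4}g_i=\psi(t)+e_0+e_1t+o(1+|e_1|),\qquad M^{-3}(g_{i+1}-g_i)=\dot\psi(t)+e_1+o(1).$$

It remains to show that $e=|e_0|+|e_1|\to0$. Otherwise, along a subsequence, $g_i/(eM^4)$ converges uniformly to a multiple of $\psi$ plus a nonzero affine function. Since $\psi(t_1)=\psi(t_2)=0$, this limit is nonzero at $t_1$ or at $t_2$. By (6), $v_i$ is constant in a fixed neighbourhood of that time. Step 1 then makes $\ddot Y$ constant across a switching time, a contradiction. ∎

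**Proof of Proposition 5.** Apply $u$, and then follow the optimal plan from $Ax+bu$ until time $M-n$. By (4), the state at that time and $z_M$ are both $O(\varrho^M(|x|+|u|))$. By controllability, the last $n$ steps can reach $z_M$ with states and inputs of the same order. These inputs are admissible for large $M$.

This plan costs at most $\ell(x,u)+V(Ax+bu)+C\varrho^{2M}(|x|^2+u^2)$. The first $M$ steps of the copilot's plan cost $V(x)-V(z_M)\ge V(x)-C\varrho^{2M}|x|^2$. Subtract the two bounds. ∎

## Appendix B: Proof of Theorems

**Proof of Theorem 1.** Write $\psi=\psi_y$.

*(a)* The function $\psi$ has at most $r+1$ zeros in $[0,1]$, all simple, and $\psi(0)\ne0$. By Proposition 4, for large $M$ the sequence $g_i$ is strictly monotone near each zero and has the sign of $\psi$ elsewhere. Every admissible deviation satisfies $g_i\delta_i\ge0$, so it has at most $r+1$ sign changes. Since $n_+=r+2$, Proposition 3(a) and (6) give the claim.

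*(b)* By (6) and (7),

$$D_M(x_M,u)\ge2g_0(u-v_0)=2(g_0u+|g_0|).$$

In view of Proposition 4, it suffices to match this bound up to $o(M^4)$. We construct a rejoining deviation with $\delta_0=w$, for each $w\in\{-2,2\}$, that is admissible at all steps $i\ge1$.

On compact sets where $\psi\ne0$, we have $v_i=-\operatorname{sign}\psi(i/M)$ for large $M$. There, any small $\delta_i$ with the sign of $\psi$ is admissible.

*Step 1: two blocks for the integrators.* Fix a small $\epsilon>0$. For $j=1,2$, let $I_j$ be one of the intervals $[t_j-2\epsilon,t_j-\epsilon]$ and $[t_j+\epsilon,t_j+2\epsilon]$. Choose them so that $w\psi<0$ on $I_1$ and $w\psi>0$ on $I_2$. Let $B_j$ be the uniform probability vector on $\{i:i/M\in I_j\}$, and let $B_0$ be the unit pulse at step $0$.

*Step 2: room for the stable modes.* If $n=2$, omit this step and the terms $\omega,\zeta$ below. Otherwise factor the characteristic polynomial of $A_s$ as $\chi_+\chi_0$, with both factors monic, where $\chi_+$ contains the $r$ positive roots.

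Pólya's theorem [11, §2.24] states that if a real polynomial is positive on $[0,\infty)$, then its product with $(1+z)^J$ has positive coefficients for all large $J$. Apply it to $\chi_0$ after removing any power of $z$. We obtain a fixed multiple $\pi$ of $\chi_0$ with nonnegative coefficients, at least $n$ consecutive ones being positive.

For $j=0,\dots,r$, fix a time $\tau_j\in(t_{j+2},\min\{t_{j+3},1\})$, independently of $\epsilon$. Take $\epsilon$ small enough that $t_2+2\epsilon<\tau_0$. Counting dimensions gives a nonzero multiple of $\chi_+$ of the form

$$\sum_{j=0}^r\kappa_jz^{\lfloor(1-\tau_j)M\rfloor}.$$

By Descartes' rule, the $\kappa_j$ are nonzero and alternate in sign. The values $\psi(\tau_j)$ also alternate. We may therefore normalise so that $\kappa_j\psi(\tau_j)>0$ and $\max_j|\kappa_j|=1$.

Multiply this polynomial by $\pi$, and let $\omega$ be the corresponding sequence under (11). For large $M$, it has three properties:

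- It has no effect on $\xi$ at time $M$.
- It is bounded, is supported on $r+1$ blocks of fixed length, and has the sign of $\psi$ on its support.
- On a block with $|\kappa_j|=1$, there are $n-2$ consecutive steps at which $|\omega_i|$ exceeds a fixed positive constant.

*Step 3: exact rejoining.* Set

$$\delta=wB_0+m_1B_1+m_2B_2+M^{-2}\omega+\zeta,\tag{12}$$

where $\zeta$ is supported on those $n-2$ steps. By controllability of $(A_s,b_s)$, we can choose $\zeta$ to cancel the response of $\xi$ to the first three terms. That response has been decaying freely for a number of steps proportional to $M$. Thus $\zeta$ is linear in $(w,m_1,m_2)$, with coefficients exponentially small in $M$.

The remaining terminal conditions are $\sum_i\delta_i=0$ and $\sum_i(i/M)\delta_i=0$. They are linear equations in $(m_1,m_2)$ whose coefficients converge to those of

$$w+m_1+m_2=0,\qquad \bar t_1m_1+\bar t_2m_2=0,$$

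where $\bar t_j$ is the midpoint of $I_j$. For large $M$ they therefore have a solution, and

$$m_1\to-\frac{w\,\bar t_2}{\bar t_2-\bar t_1},\qquad m_2\to\frac{w\,\bar t_1}{\bar t_2-\bar t_1}.$$

These limits have the sign of $\psi$ on $I_1$ and $I_2$, respectively, and stay bounded as $\epsilon\to0$. Also, $M^{-2}\omega$ dominates $\zeta$ on the support of $\zeta$. Hence every nonzero $\delta_i$ with $i\ge1$ is small and has the sign of $\psi(i/M)$, so it is admissible.

*Step 4: the cost.* We have $\sum_i|\delta_i|=O(1)$. The state deviations are thus $O(M)$, and the quadratic term in (7) is $O(M^3)$. Since $|\psi|\le C\epsilon$ on $I_1\cup I_2$, Proposition 4 gives

$$\sum_{i\ge1}g_i\delta_i\le(C\epsilon+o(1))M^4,$$

with $C$ independent of $\epsilon$. Given $u\in[-1,1]$, choose $w$ with the sign of $u-v_0$ and multiply $\delta$ by $|u-v_0|/2\le1$. The result is a rejoining plan with first input $u$ and excess at most $2g_0(u-v_0)+(C\epsilon+o(1))M^4$. Let $M\to\infty$ and then $\epsilon\to0$. ∎

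**Proof of Theorem 2.** *(a)* Suppose that the claim fails along a sequence with $M\to\infty$. Put

$$M'=\Big\lfloor\sqrt{|p|/((1+\varepsilon)c_r)}\Big\rfloor\ge M .$$

On the scale $M'$, a subsequence of the rest points converges to $y=(\pm(1+\varepsilon)c_r,0)$. By (9), $t_{r+2}(y)=\sqrt{1+\varepsilon}>1$. Theorem 1(a) and monotonicity in the horizon give a contradiction.

*(b)* We may take $a$ finite. We claim that there is $\eta>0$ such that, for all large $M$ and $0<|p|\le(1-\varepsilon)c_rM^2$,

$$|x-\bar x(p)|+|u|\le\eta\min\{1,|p|\}\quad\Longrightarrow\quad u\in\mathbb S_M^a(x).\tag{13}$$

Otherwise there is a sequence of counterexamples with $\eta\to0$ and $M\to\infty$. Along it, $\ell(x,u)/p^2\to1$. We pass to a subsequence and distinguish two cases.

If $|p|\to\infty$, put $M'=\lceil\sqrt{|p|/((1-\varepsilon)c_r)}\rceil\le M$. On the scale $M'$ the states converge to $y=(\pm(1-\varepsilon)c_r,0)$, where $t_{r+2}(y)<1$. Since $u\to0$, Theorem 1(b) and (8) give $D_{M'}(x,u)/p^2\to1<a$. Hence $u\in\mathbb S^a_{M'}(x)\subseteq\mathbb S^a_M(x)$, a contradiction.

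If $p$ stays bounded, convexity and (4) show that $V$ has Lipschitz constant $O(|p|)$ on the ball of radius $3|p|$ about the origin. Since $|Ax+bu-x|=o(|p|)$, Proposition 5 gives $D_M(x,u)\le\ell(x,u)+o(p^2)$. This is again a contradiction, and (13) follows.

Taking $x=\bar x(p)$ and $u=0$ in (13) shows that $\bar x(p)$ can be held. The origin can be held because $v_0=0$ there. By controllability, $\bar x(p)$ can be steered to $\bar x(p')$ in $n$ steps with $|x-\bar x(p)|+|u|\le C|p'-p|$. By (13), the filter accepts this manoeuvre when $|p'-p|$ is small. Finitely many such manoeuvres connect any two positions of the same sign in the stated range.

*(c)* Near $(x,u)=(0,0)$, the Riccati equation gives

$$\ell(x,u)+V(Ax+bu)-V(x)=(R+b^\top Pb)(u+Kx)^2\le\bar a\,\ell(x,u).$$

By Proposition 5, for large $M$ the filter accepts every pair $(x,u)$ in a neighbourhood of the origin. The same $n$-step manoeuvres then connect the origin, in both directions, with nearby rest points of either sign. ∎

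**Proof of Theorem 3.** We first record two geometric facts. By (9) and symmetry,

$$t_{r+2}(y)\le G(y)\qquad(y\ne0).\tag{14}$$

Secondly,

$$G_+(y)=G(y)>0,\ \ y_2\ge0\quad\Longrightarrow\quad y_1>-\gamma y_2^2\ \text{ and }\ t_{r+2}(y)=G(y).\tag{15}$$

To see this, suppose that $y_1\le-\gamma y_2^2$. If $y_2=0$, then $G_+(y)=0$. If $y_2>0$, the definitions of $\gamma$ and $c_r$ give

$$G_+(y)\le(1+\mu\theta_r)y_2<\theta_ry_2\le G_-(y),$$

because $(1-\mu)\theta_r>1$. Both cases contradict the hypothesis. The formula for $t_{r+2}$ now follows from (9).

*(a), invariance.* By monotonicity, it suffices to consider inputs in $\mathbb S_M^\infty$. The quantity $E=p+s^2/2$ satisfies

$$E^+-E=\tfrac12(1+u)(s+s^+).$$

Hence $G_+$ cannot increase in a step with $u=-1$, or in a step with $s\le-1$.

Suppose that invariance fails for arbitrarily large $M$. By symmetry, there are states with $\xi\in\Xi$ and $G(x)\le\beta M<G_+(x^+)$. They must have $s>-1$ and $u\ne-1$. A subsequence satisfies $x_M\rightsquigarrow y$, with $G_+(y)=G(y)=\beta$ and $y_2\ge0$. By (15) and Theorem 1(a), $u=-1$ for large $M$, a contradiction.

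*(a), attraction.* The component $\xi$ enters $\Xi$ in finite time, so assume that it starts there. It suffices to find $\eta,T>0$ with the following property for all large $M$: whenever $G(x(0))>\beta M$, there is $k\le TG(x(0))$ with $G(x(k))\le(1-\eta)G(x(0))$.

If there are no such constants, take counterexamples with $\eta\to0$ and $T,M\to\infty$. Rescale them by $M'=\lfloor G(x(0))/\beta\rfloor\ge M$, and interpolate as in the proof of Proposition 4. Their inputs lie in $\mathbb S^\infty_{M'}$. A subsequence converges locally in $C^1$ to a function $Y$ on $[0,\infty)$ with $|\ddot Y|\le1$ and $G(Y,\dot Y)\ge\beta$. Invariance, applied with every factor larger than $\beta$, gives $G(Y,\dot Y)\equiv\beta$.

The hypothesis of Theorem 1(a) is an open condition. By (15), therefore, $\ddot Y=-1$ near any time at which $G_+=\beta$ and $\dot Y\ge0$.

Consider a time $t>0$ with $\dot Y(t)>0$. If $G_+=\beta$ at $t$, then $G_+$ is strictly decreasing near $t$ and exceeded $\beta$ just before, which is impossible. Thus $G_-=\beta$ for as long as $\dot Y>0$. This means that $\dot Y^2/2-Y$ is constant, so $\ddot Y=1$. Then $\dot Y$ grows without bound, contradicting $|\dot Y|\le G$.

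By symmetry, $\dot Y\equiv0$. But at a rest point with $G=\beta$, the preceding observation or its mirror image gives $|\ddot Y|=1$. This contradiction proves (a).

*(b)* By (a), $\mathcal E_M\subseteq\{G\le\beta\}$ for every $\beta>1$ and all large $M$. Since $\mathcal L_r$ is compact, it remains to approximate each point of a dense subset of it. By symmetry, it is enough to treat points $y$ with $G(y)<1$, $y_2<0$ and $E:=y_1+y_2^2/2\ne0$.

The path $Y^*(t)=E-t^2/2$, for $0\le t\le|y_2|$, runs from $(E,0)$ to $y$. Along it, $G_+$ is constant and $G_-$ is nondecreasing, so $G<1$ throughout. In particular $|E|<c_r$. By Theorem 2(c) and monotonicity in $a$, the pilot can reach $\bar x(EM^2)$ for large $M$.

From there, let the pilot command $-1$ for $\lfloor|y_2|M\rfloor$ steps. Let $Y$ be any $C^1$ limit of the rescaled trajectories. Where $G(Y,\dot Y)<1$ and $Y\ne0$, Theorem 1(b) and (14) give $D_M=O(M^4)$, while $a_M\ell/M^4\to\infty$. The command is therefore accepted there, and $\ddot Y=-1$.

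Thus $Y$ agrees with $Y^*$ up to the first zero of $Y^*$, if there is one. At that zero $\dot Y\ne0$, because $E\ne0$. The zero is therefore isolated, and the agreement continues past it. Hence the rescaled endpoints converge to $y$. ∎
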